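# Which flows can be decided? A dichotomy for finite flow domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the finite flow domains for which reasoning in the flow framework is decidable on heaps of unbounded size and arbitrary shape. Our assertions are Presburger constraints on the number of nodes with a given type and flow value, and they include node-local invariants. Decidability depends on one property that can be tested in polynomial time: whether addition, constants, and the edge functions can simulate an AND gate. If they cannot, then satisfiability, entailment, and validity of updates are decidable for any number of overlaid flows. This case covers all finite distributive domains and also some non-distributive ones. If they can, then satisfiability is undecidable for two overlaid flows, and validity of updates that may relabel all edges is undecidable for one flow. If addition is moreover idempotent, it is even undecidable whether a single pointer assignment leaves the flow in the frame unchanged.

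## 1 Introduction

The flow framework [1,2,3] lets a separation logic proof describe a global property of a heap by a condition on each single node. It makes no assumption on the shape of the heap, and so it applies to overlaid and concurrent data structures that inductive predicates handle poorly. The same generality makes automation hard, because the usual route to decidability, through bounded treewidth, is closed. In this paper, we characterize the finite flow domains for which complete automation is possible nevertheless.

**Background.** A *flow domain* consists of a commutative monoid of values and a set of edge functions. Each node adds up its inflow and the values arriving along its incoming edges. It passes the sum on through the functions that label its outgoing edges. In the meta theory of Meyer, Wies, and Wolff [3], the *flow* is the least solution of these equations. For example, if all edge functions are the identity and only the root has inflow $1$, then the flow counts paths from the root. The invariant "every node has flow $1$" then describes trees. Several flows are overlaid on one heap by taking the product of their domains.

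**Unbounded flow graphs.** The algorithms in [3] compute the footprint of an update in a flow graph of bounded size. Their main equivalence check assumes that the edge functions are distributive and decreasing and that addition is idempotent. An invariant, however, describes graphs of all sizes, and one assignment can change the flow arbitrarily far away. This unbounded case is set aside in [3] as a known challenge. Other work offers sound proof rules and abstractions for it [4,5,6]. They leave open when the verification conditions can be decided, and whether the three assumptions above are the relevant ones.

**Contributions.** We answer both questions for finite flow domains. A *gate* is an expression $q(g(x)+h(y))$, built from edge functions and added constants, that acts as conjunction on two values $a<b$. Our main result (Theorem 1) says that verification over a finite domain is decidable if and only if the domain has no gate. Distributivity excludes gates but is not necessary. Idempotence and decreasingness together do not exclude them.

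The central step is a structure theorem (Theorem 2). In a gate-free domain, every least flow is obtained by propagating values along single paths, in a number of rounds that depends on the domain only. This extends the path-based view of distributive flows in [3] to all gate-free finite domains. It turns the absence of vanishing flows into the non-vanishing of a determinant. We then show how to test polynomial identities between such determinants on all heaps at once (Theorem 3), by extending a counting method of Jeż, Michaliszyn, and Witkowski [7]. Conversely, we show that any gate suffices to encode Post's correspondence problem.

For gate-free domains, we can also compute the maximal number of nodes whose flow an update changes, or determine that there is no maximum. The identity test further decides the frame problem for discounted real-valued flows under gate-free preconditions (Theorem 4). Our results concern decidability. We do not claim that the procedures are practical.

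## 2 Flow Assertions

We first fix the assertions and the decision problems.

In a commutative monoid $(M,+,0)$, write $m\le n$ if $n=m+o$ for some $o$. A *flow monoid* is a commutative monoid in which $\le$ is an $\omega$-cpo and addition is continuous [3]. Until Section 6, $M$ is finite. The requirement then just says that $\le$ is antisymmetric. A *flow domain* $D=(M,F)$ consists of a flow monoid and a set $F$ of monotone functions $M\to M$ that contains the identity $\mathit{id}$ and the constant function $0$. Products of domains are formed componentwise.

A *signature* is a finite set $\Theta$ of *types*. Each type has its own finite set of *fields*, and each field $\alpha$ has a set $\mathit{tgt}(\alpha)\subseteq\Theta$ of target types. A *heap* $H$ is a finite set of typed nodes with, for every node $x$ and every field $\alpha$ of its type, a node $x.\alpha$ whose type is in $\mathit{tgt}(\alpha)$. Types can record finite data and program variables. A null pointer is modeled by a type that lacks the field. Sharing and cycles are unrestricted.

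A *labeling* $L$ over $D$ gives each type $\theta$ an inflow $\mathit{in}_\theta\in M$ and each field $\alpha$ an edge function $f_\alpha\in F$. The flow $\mathit{flow}_L$ of a heap is the least solution of
$$\mathit{flow}_L(x)\;=\;\mathit{in}_{\mathit{type}(x)}+\sum_{y.\alpha=x} f_\alpha(\mathit{flow}_L(y)).$$
It is reached by iteration from $0$, and it lies below every pre-fixed point of these equations.

An *assertion* $P$ is a Presburger formula with variables $\#(\theta,m)$ for $\theta\in\Theta$ and $m\in M$. We write $H\models_L P$ if $P$ holds when $\#(\theta,m)$ is the number of nodes of type $\theta$ with flow $m$. An assertion is *plain* if it is a conjunction of constraints of two forms: $\#(\theta,m)=0$, and "exactly one node has its type in $T$" with $T\subseteq\Theta$. The first form expresses a node-local invariant under an iterated separating conjunction. The second names a node.

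**Example 1.** Let $M_2=\{0,1,2\}$ with addition capped at $2$, and let $F=\{\mathit{id},0\}$. This domain counts paths up to $2$. In its $k$-th power, a plain assertion can say that $k$ given sets of fields each form a tree that spans the heap. The sets may overlap. Already two lists through the same nodes can contain arbitrarily large grids. Likewise, keyset flows restricted to finitely many keys form a finite domain. ∎

**Updates.** An *update* is a pair $(L,L')$ of labelings. The triple $\{P\}\,(L,L')\,\{Q\}$ is *valid* if $H\models_L P$ implies $H\models_{L'}Q$ for all heaps $H$.

To model an assignment `x.next := y`, give $x$ a type of its own with one field for the old target and one for the new target. Label these fields $(f,0)$ in $L$ and $(0,f)$ in $L'$. We call an update a *swing* if this is the only difference between $L$ and $L'$, and the precondition says that exactly one node has this type. General updates may relabel all nodes.

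Given $P$, $(L,L')$, and $T\subseteq\Theta$, the *impact* is the supremum in $\mathbb N\cup\{\infty\}$, over all $H\models_L P$, of the number of nodes $x$ with type in $T$ and $\mathit{flow}_L(x)\ne\mathit{flow}_{L'}(x)$. The *frame problem* asks whether the impact is $0$. A flow footprint in the sense of [3] contains every node whose flow changes. So infinite impact means that no bound on the size of footprints exists. We do not claim the converse.

## 3 Gates

A *polynomial* of $D$ is a composition of one or more maps $m\mapsto c+f(m)$ with $c\in M$ and $f\in F$. It describes what happens to a value that travels along a path while all other contributions are held fixed.

**Definition 1.** A *gate* of $D$ consists of values $a<b$ and a function $p(x,y)=q(g(x)+h(y))$ with polynomials $q,g,h$ such that
$$p(a,a)=p(a,b)=p(b,a)=a\qquad\text{and}\qquad p(b,b)=b.$$

**Theorem 1 (Dichotomy).** *Let $D$ be a finite flow domain.*

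*(a) If $D$ is gate-free, then over every power $D^k$ satisfiability, entailment, and validity of triples are decidable, and the impact is computable.*

*(b) If $D$ has a gate, then satisfiability of plain assertions over $D^2$ is undecidable, and so is validity of triples over $D$.*

*(c) If $D$ has a gate and addition is idempotent, then the frame problem over $D$ is undecidable, even for swings with plain preconditions.*

Thus validity of triples over $D$ is decidable exactly if $D$ is gate-free. For idempotent domains, the same criterion governs the frame problem for a single pointer assignment. The triples in (b) relabel unboundedly many nodes. For domains with a gate, we do not classify satisfiability over $D$ alone, nor swings when addition is not idempotent.

We prove (a) in Section 4 and (b), (c) in Section 5, with the details in the appendices. First, we note that the criterion is easy to apply.

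**Proposition 1 (Gate-Freeness).** *(i) If $f(m+n)=f(m)+f(n)$ for all $f\in F$ and $m,n\in M$, then $D$ is gate-free. (ii) Finite products of gate-free domains are gate-free. (iii) Gate-freeness is decidable in polynomial time from the tables of $+$ and $F$.*

**Example 2.** Extend the domain of Example 1 by the function $\min(m,1)$. This function is not distributive, but the domain stays gate-free. Indeed, collapsing $1$ and $2$ is a homomorphism onto the distributive two-element domain, so no gate has $a=0$. A gate with $a=1$ and $b=2$ needs $g(1)<g(2)$ and $h(1)<h(2)$. By the same homomorphism, this forces $g(1)=h(1)=1$, and then $p$ is constant on $\{1,2\}^2$.

If we add $\lfloor m/2\rfloor$ instead, then $\lfloor (x+y)/2\rfloor$ is a gate on $0<1$.

Finally, take the subsets of $\{1,2\}$ under union. As edge functions, take $\mathit{id}$, $0$, $g(m)=m\cap\{1\}$, $h(m)=m\cap\{2\}$, and the function $q$ that fixes $\{1,2\}$ and sends all other sets to $\varnothing$. Addition is idempotent and all edge functions are decreasing. Still, $q(g(x)+h(y))$ is a gate, so Theorem 1(c) applies. ∎

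## 4 Deciding Gate-Free Domains

Whether a valuation solves the flow equation can be checked node by node. The difficulty is to check that it is the least solution. We first bound the way in which least flows are derived, then turn the bound into a certificate, and finally decide whether a certified heap exists.

### 4.1 Bounding Derivations

A *tile system* is a finite set of *tiles*. Each tile has finitely many inputs and outputs, its *ports*, and each port has a *sort*. An *assembly* is a finite set of *vertices*, each a copy of a tile, together with a sort-preserving bijection from all outputs to all inputs. The matched pairs are *wires*. For an input $\iota$, we write $\mathit{pre}(\iota)$ for the vertex that feeds it.

A signature with a labeling yields the following tiles, whose sorts are the types and fields. Each tile carries an operation $\mathit{op}$.

| Tile | Inputs | Outputs | Operation |
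|---|---|---|---|
| start of $\theta$ | none | $\theta$ | $\mathit{in}_\theta$ |
| adder for $\alpha$ and $\theta\in\mathit{tgt}(\alpha)$ | $\theta,\ \alpha$ | $\theta$ | $(m,n)\mapsto m+f_\alpha(n)$ |
| node of $\theta$ | $\theta$ | the fields of $\theta$ | $\mathit{id}$ |

A *network* is an assembly of these tiles in which the wires whose sort is a type form no cycle. These wires then form disjoint paths, each leading from a start vertex through adders to a node vertex. A network represents a heap on its node vertices: $x.\alpha$ is the end of the path that the $\alpha$-output of $x$ feeds. Every heap is represented in this way.

Let $\mu$ be the least valuation in which the value of each vertex is its operation applied to the values that feed it. Eliminating the start and adder vertices from these equations gives the flow equation. So $\mu$ is the flow on the node vertices.

A *derivation* at a vertex $v$ is a finite tree of one of two forms. The tree $\bot$ has value $0$ and *dimension* $0$. Any other derivation has a root labeled $v$ and, for each input $\iota$ of $v$, a child that is a derivation at $\mathit{pre}(\iota)$. Its value is the operation of $v$ applied to the values of the children. Its dimension is the least $j\ge1$ such that all children have dimension at most $j$, and at most one has dimension $j$.

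Every derivation at $v$ has value at most $\mu(v)$. Since $M$ is finite, some derivation has value $\mu(v)$.

**Theorem 2 (Bounded Dimension).** *Let $D$ be finite and gate-free, and let $K=|M|\cdot2^{|M|}$. For every vertex $v$ of every network, $\mu(v)$ is the value of a derivation of dimension at most $K$.*

The idea is that every part of a smallest derivation is needed. If such a derivation has a large dimension, then some intermediate result needs two independent copies of itself. From this situation we extract a gate.

### 4.2 Certifying Least Flows

An *annotation* is a tuple $(\varphi,S_0,\dots,S_K)$ with $S_j\subseteq M$, $S_0=\{0\}$, and $\varphi\in S_K$. It claims that a vertex has value $\varphi$ and that the values in $S_j$ are lower bounds established in round $j$.

An *annotated tile* is a tile from the table with one annotation for itself and an annotation $(\varphi^i,S^i_0,\dots,S^i_K)$ for each input $\iota_i$, $1\le i\le r$. We require $\varphi=\mathit{op}(\varphi^1,\dots,\varphi^r)$. For every $j\ge1$ and $m\in S_j\setminus\{0\}$, the annotated tile also fixes a *justification*
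$$m=\mathit{op}(m_1,\dots,m_r).$$
A justification may designate one index $i$, for which $m_i\in S^i_j$. All other indices must satisfy $m_i\in S^i_{j-1}$. The annotations become part of the sorts, and every output carries the tile's own annotation. So the two ends of a wire agree.

A *fact* of an annotated assembly is a pair of a vertex and a *lane* from $\Lambda=(\{1,\dots,K\}\times M)\cup\{*\}$. The fact $(v,(j,m))$ *depends on* $(\mathit{pre}(\iota_i),(j,m_i))$ if $v$ has a justification for $j$ and $m$ that designates $i$. For an adder $v$, the fact $(v,*)$ depends on $(\mathit{pre}(\iota_1),*)$. There are no other dependencies. The assembly is *well-founded* if the dependencies have no cycle.

**Lemma 1 (Certificates).** *Every well-founded annotated assembly is a network in which $\varphi=\mu$. If $D$ is gate-free, every network has a well-founded annotation.*

What Theorem 2 gains for us is that every fact depends on *at most one* other fact.

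### 4.3 Testing Determinants

A *weighting* of a tile system consists of a finite set $\Lambda$ of lanes and a matrix $A_\iota\in\mathbb Q^{\Lambda\times\Lambda}$ for every input $\iota$ of every tile. For an assembly $G$, it defines a matrix indexed by pairs of a vertex and a lane:
$$A_G\big((v,\lambda),(v',\lambda')\big)=\sum_{\iota\text{ input of }v,\ \mathit{pre}(\iota)=v'}A_\iota(\lambda,\lambda').$$

The dependencies of Section 4.2 are described by a weighting with entries $0$ and $1$. If they have no cycle, then $A_G$ is nilpotent. If they have a cycle, then the rows of $I-A_G$ along that cycle sum to zero, because no fact has a second dependency. Hence
$$\det(I-A_G)=\begin{cases}1&\text{if $G$ is well-founded,}\\0&\text{otherwise.}\end{cases}\tag{1}$$

A *determinantal weight* is a rational linear combination of functions $G\mapsto\det(I-A_G)$, for various weightings of one tile system. Determinantal weights are closed under products: take the disjoint union of the lanes and block-diagonal matrices.

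Now distinguish one tile as the *root* and declare some of the other tiles *counted*. An assembly is *rooted* if it has exactly one copy of the root. For a determinantal weight $\mathit{wt}$, let
$$\mathcal N=\{\text{number of counted vertices of }G\mid G\text{ rooted},\ \mathit{wt}(G)\neq0\}.$$

**Theorem 3 (Identity Test).** *Given these data, one can decide whether $\mathcal N$ is empty, and one can compute $\sup\mathcal N$.*

For the proof, we square the weight so that it is non-negative. Consider a vector $n$ of tile multiplicities with exactly one root. Fix a set of vertices with these multiplicities, and let $W(n)$ be the total weight of all its wirings. Define the formal power series
$$w(z,s)=\sum_n \frac{W(n)}{n!}\,z^{|n|}s^{c(n)},$$
where $n!=\prod_t n_t!$, $|n|=\sum_t n_t$, and $c(n)$ is the number of counted vertices. No cancellation occurs, so $\mathcal N$ is the set of exponents of $s$ in $w$.

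For tuples of variables $x,y$ of equal length, let $\mathcal E$ be the linear map with $\mathcal E(x^\gamma y^\delta)=\gamma!$ if $\gamma=\delta$ and $0$ otherwise. We apply it coefficientwise to series in $z$ and $s$.

**Lemma 2 (Closed Form).** *One can compute finitely many polynomials $\Phi_j,\Psi_j\in\mathbb Q[z,s,x,y]$, with each $\Phi_j$ divisible by $z$, such that $w=\mathcal E\big(\sum_j\Psi_j\,e^{\Phi_j}\big)$.*

**Lemma 3 (Annihilator).** *One can compute a non-zero operator $R=\sum r_{ijk}\,z^is^j\partial_s^k$, with finitely many rational coefficients, such that $Rw=0$.*

The operator bounds the least exponent of $s$ in $w$, and also the greatest if there is one. This gives Theorem 3. Theorem 1(a) follows by applying it to the weight (1), after encoding the assertion in additional tiles.

## 5 Undecidability from Gates

With a gate, a node can wait for two predecessors. A least flow can then force two lists to be traversed in compatible orders. We isolate this mechanism in a combinatorial problem.

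Take an instance $(u_1,v_1),\dots,(u_n,v_n)$ of Post's correspondence problem with non-empty words over $\Gamma$. Solvability of such instances is undecidable [8]. Make two copies of $\Gamma\cup\{\dashv\}$, one for each of two *tracks* $U$ and $V$, and define
$$R_1=\{u_j^U v_j^V\mid 1\le j\le n\}^+\dashv^U\dashv^V,\qquad R_2=\{c^Uc^V\mid c\in\Gamma\}^+\dashv^U\dashv^V.$$
The instance is solvable if and only if some $w_1\in R_1$ and $w_2\in R_2$ have the same projection to each track. Fix finite automata $\mathcal A_1,\mathcal A_2$ for $R_1,R_2$ in which every transition lies on an accepting run. A *kind* is a pair of transitions, one from each automaton, that read the same letter.

A *weave* consists of an *origin* and finitely many *cells*. Each cell has a kind, and hence a letter and a track. Cells with letter $\dashv^V$ are *final*. There are three families of pointers.

- *Track pointers.* The origin has one pointer to a cell of each track. Every cell whose letter is not $\dashv^U$ or $\dashv^V$ has one pointer to a cell of its own track.
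- *$i$-pointers*, for $i=1,2$. The origin has one pointer to a cell whose $i$-th transition leaves the initial state. Every non-final cell has one pointer to a cell whose $i$-th transition starts where its own ends.

Let $\mathit{Act}_i$ be the least set that contains the origin and every cell that receives both a track pointer and an $i$-pointer from members of $\mathit{Act}_i$.

**Lemma 4 (Weaves).** *(i) If some weave has a final cell in $\mathit{Act}_1$ and a final cell in $\mathit{Act}_2$, then the instance is solvable. (ii) If the instance is solvable, then there is a weave in which all cells belong to $\mathit{Act}_1\cap\mathit{Act}_2$, each cell receives exactly one pointer of each family, and each of $\dashv^U,\dashv^V$ occurs exactly once.*

To prove Theorem 1(b), we replace each cell by a gadget that computes the gate, so that the $i$-th flow computes $\mathit{Act}_i$. The obstacle is that an assertion cannot speak about gadgets or in-degrees. A node might receive two pointers meant for the same argument of the gate and none for the other. We exclude this with a counting argument in which each flow checks a part of the wiring for the other.

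For Theorem 1(c), only one flow is available. We let it compute $\mathit{Act}_1$ before the swing and $\mathit{Act}_2$ after it. Idempotence makes incorrectly wired gadgets harmless.

## 6 Infinite Flow Monoids

Theorem 3 allows arbitrary rational weights, and so it reaches beyond finite domains. Consider the flow monoid $([0,\infty],+,0)$ and fix a type $\rho$. A *discounted labeling* gives inflow $1$ to $\rho$ and $0$ to all other types. It labels each field with multiplication by a non-negative rational, such that the factors on the fields of each type sum to less than $1$. The flow is the expected number of visits of a terminating random walk. On cyclic heaps, the iteration generally reaches it only in the limit.

**Theorem 4 (Discounted Flows).** *Let $L$ be a labeling over a finite gate-free domain, and let $P$ be an assertion that forces exactly one node of type $\rho$. Given two discounted labelings and $T\subseteq\Theta$, it is decidable whether they yield the same flow at every node with type in $T$ in every heap $H\models_L P$.*

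The precondition in Theorem 4 does not mention the real-valued flows. Once invariants may test values of an infinite monoid, the absence of gates no longer suffices.

**Proposition 2 (Finiteness Is Needed).** *Consider the distributive domain $(\mathbb N\cup\{\infty\},\{\mathit{id},0\})$, with the node-local tests "the flow is $1$" and "the flow is finite". Satisfiability of plain assertions over five overlaid flows is undecidable.*

## 7 Related Work

The flow framework was introduced in [1] and revised in [2] and [3]. We use the least fixed point semantics of [3]. Unbounded footprints are treated in [4] when the program traverses them, and in [5] by approximating the effect of an update on its context. In [6], flows support a reduction of shape analysis to Horn clauses. These methods handle infinite domains and have been implemented. They do not give decision procedures or a classification of domains.

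Decidable separation logics with general inductive predicates rely on bounded treewidth [9]. Two-variable logic with counting stays decidable with two trees [10], and the description logic of [11] supports several trees under a compatibility condition. Theorem 1(a) allows any number of trees that share edges freely, but our assertions lack the arbitrary binary relations of those logics.

The closest work on the algorithmic side is by Jeż, Michaliszyn, and Witkowski [7]. They decide finite satisfiability of two-variable logic with arbitrarily many successor relations. They cancel cycles by signed counting, observe that odd classes of edges can occur at most once, and bound the first non-zero count through a recurrence. Our proof of Theorem 3 follows this plan. We extend it from spanning paths to arbitrary weightings, in which lanes may branch and change along a wire, and we also use it to decide boundedness. The dimension count in Lemma 3 is the standard one for holonomic functions [12,13].

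The dimension of derivation trees is the Strahler number, which is used in Newtonian program analysis [14]. Lutz and Sabellek [15] prove a dichotomy of a similar form for ontology-mediated queries in $\mathcal{EL}$: either minimal witnesses have bounded pathwidth, or the query can simulate path system accessibility. Their result concerns the complexity of evaluation on a given structure. Theorem 2 is an analogue for monotone equations over arbitrary finite flow monoids, where addition need not be a join. The use of an idempotent of minimal image in its proof is familiar from finite algebra [16].

Undecidability caused by two interacting orders is known for two-variable logics [17,18], and two acyclic relations make model counting hard [19]. Fixed points combined with nominals, converse, and counting are also undecidable [20]. Lemma 4 belongs to this line of arguments. Theorem 1(b) and (c) add that the encoding can be carried out with node-local invariants in *every* finite domain that the positive result does not cover.

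## A Proofs of Section 3

**Proof of Proposition 1.** (i) Every polynomial is a constant plus an additive function. So a gate has the form $p(x,y)=c+g'(x)+h'(y)$ with $g',h'$ additive. Write $b=a+d$. Then $a=p(b,a)=p(a,a)+g'(d)=a+g'(d)$, and likewise $a=a+h'(d)$. Hence $b=p(b,b)=a+g'(d)+h'(d)=a$, a contradiction.

(ii) Polynomials of a product act componentwise. Projecting a gate to a component in which $a$ and $b$ differ gives a gate of that factor.

(iii) For each $a<b$, compute the set of all pairs $(g(a),g(b))$ by a graph search in $M^2$ whose steps are the maps $m\mapsto c+f(m)$. For any two such pairs $(m,m')$ and $(n,n')$, search in $M^4$ for a path from $(m+n,\ m+n',\ m'+n,\ m'+n')$ to $(a,a,a,b)$. A gate exists if and only if one of these searches succeeds. ∎

## B Proofs of Section 4

**Proof of Theorem 2.** Call the nodes of a derivation other than $\bot$ its *positions*. Take a derivation at $v$ with value $\mu(v)$ and with as few positions as possible. For a position $\pi$, let $b_\pi$ be the value of its subtree. Let $C_\pi$ be the set of all $m\le b_\pi$ such that overwriting the value at $\pi$ by $m$ changes the value at the root. Clearly $b_\pi\notin C_\pi$. Moreover $0\in C_\pi$, since otherwise we could replace the subtree by $\bot$. We call $(b_\pi,C_\pi)$ the *color* of $\pi$. There are at most $K$ colors.

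*Claim: no position has two incomparable descendants of its own color.*

Suppose $\pi$ has such descendants $\pi_1,\pi_2$, all of color $(b,C)$. The last common ancestor of $\pi_1$ and $\pi_2$ is an adder. Fixing all but one argument of an operation leaves a polynomial. So the value at $\pi$, as a function of the values at $\pi_1$ and $\pi_2$, has the form $p(x,y)=q(g(x)+h(y))$ with polynomials $q,g,h$. We have $p(b,b)=b$.

Define the polynomials $l(m)=p(m,b)$ and $r(m)=p(b,m)$. Both fix $b$. Overwriting $\pi_1$ by $m\in C$ has the same effect on the root as overwriting $\pi$ by $l(m)\le b$. Hence $l(C)\subseteq C$, and likewise $r(C)\subseteq C$.

In the finite semigroup generated by $l$ and $r$, choose a map $e$ whose image has the least size. Passing to a power, we may assume that $e$ is idempotent. Put $a=e(0)$. Then $a\in C$, so $a<b$. Also, $a$ is the least element of $e(M)$.

By the choice of $e$, the image of $e\circ l\circ e$ is all of $e(M)$. So $a=e(l(m))$ for some $m\in e(M)$. As $a\le m$, we get $e(l(a))\le a$, and therefore $e(l(a))=a$. In the same way, $e(r(a))=a$.

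The function $p'=e\circ p$ now satisfies $p'(a,b)=p'(b,a)=a$ and $p'(b,b)=b$. Further, $a=e(0)\le p'(a,a)\le p'(a,b)=a$. Since $e\circ q$ is a polynomial, $p'$ is a gate. This contradiction proves the claim.

We show by induction on $j$ that a subtree with at most $j$ colors has dimension at most $j$. For $j=0$, the subtree is $\bot$. Otherwise, by the claim, the positions that have the color of the subtree's root lie on one path starting at that root. Every subtree hanging off this path has at most $j-1$ colors, and so has dimension at most $j-1$. Going up the path, every position on it has dimension at most $j$. ∎

**Proof of Lemma 1.** In a well-founded assembly, the lane $*$ excludes cycles of adders, so the assembly is a network. We show that $m\in S_j(v)$ implies $m\le\mu(v)$, by induction on $j$ and, for fixed $j$, along the dependencies. This is trivial for $m=0$. Otherwise, the induction hypothesis applies to all arguments $m_i$ of the justification, and the claim follows by monotonicity. Since $\varphi(v)\in S_K(v)$, we get $\varphi\le\mu$. As $\varphi$ solves the equations, $\varphi=\mu$.

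Conversely, take a network. Put $\varphi=\mu$, and let $S_j(v)$ be the set of values of the derivations at $v$ of dimension at most $j$. Theorem 2 gives $\varphi(v)\in S_K(v)$. For $m\in S_j(v)\setminus\{0\}$, choose a smallest such derivation of value $m$. Justify $m$ by the values of its children, and designate the child of dimension $j$ if there is one. Along a dependency, the size of the smallest derivation decreases strictly. The lane $*$ has no cycle because we started from a network. ∎

**Proof of Lemma 2.** By linearity, it suffices to treat one function $\det(I-A_G)$. Different determinants can use disjoint variables. We start from
$$\det(I-A_G)=\sum_{Z}\ \sum_{\pi\in\mathrm{Sym}(Z)}(-1)^{|Z|}\operatorname{sgn}(\pi)\prod_{i\in Z}A_G(i,\pi(i)),$$
where $Z$ ranges over the sets of pairs of a vertex and a lane. Expand each entry of $A_G$ as a sum over inputs. A term then selects, for each $(v,\lambda)\in Z$, an input $\iota$ of $v$ and a lane $\lambda'$, such that $(v,\lambda)\mapsto(\mathit{pre}(\iota),\lambda')$ permutes $Z$. For each such selection, mark the lane $\lambda'$ on both ends of the wire at $\iota$.

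*Terms are assemblies.* A *marked sort* is a sort together with a set of lanes. It is *odd* or *even* according to the size of this set. A *marked tile* is a tile with a set of marked lanes on each port, pairwise disjoint on the outputs, and with a bijection from the marked output lanes to the marked input lanes.

In a term, each $(v,\lambda)\in Z$ is hit exactly once by the permutation. So $\lambda$ is marked on exactly one output of $v$, and the selection turns $v$ into a marked tile. Conversely, an assembly of marked tiles with matching marked sorts determines a term. Its permutation is $\pi=\omega\circ\beta$, where $\beta$ applies the bijections of the tiles and $\omega$ follows the wires from inputs to outputs. These two constructions are mutually inverse.

*Signs.* Fix orders on the vertices, the lanes, and the ports of each tile. List the marked output lanes by vertex, then port, then lane, and list the marked input lanes in the same way. With respect to these lists, $\beta$ is block-diagonal. So the term equals
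$$\operatorname{sgn}(\omega)\prod_v c_{\tau(v)},$$
where $c_\tau\in\mathbb Q$ depends only on the marked tile $\tau$. The map $\omega$ moves the lanes of each port as a block and preserves their order. Hence its sign is that of the induced bijection between the odd ports. This sign does not depend on the order of the vertices, because neither the term nor the numbers $c_\tau$ do.

*Summing over wirings.* Fix a marked tile for each vertex. If two outputs have the same odd sort, exchanging their partners is a sign-reversing involution on the wirings, and the sum is $0$. Otherwise, the odd ports can be wired in at most one way.

Call a marked tile *special* if it is a marked root or has an odd port. Call a multiset $k$ of special tiles *admissible* if it has exactly one root, and every odd sort occurs either on no port or on exactly one input and one output. There are finitely many admissible multisets. Each determines a sign $\varepsilon(k)=\operatorname{sgn}(\omega)$, regardless of the remaining tiles and wires.

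Introduce variables $x_\sigma,y_\sigma$ for each even marked sort $\sigma$. If these sorts occur on $\gamma_\sigma$ outputs and $\delta_\sigma$ inputs, the number of ways to wire them is $\mathcal E(x^\gamma y^\delta)$. Let $m_\tau$ be the product of $c_\tau z$, of $s$ if $\tau$ is counted, of one $x_\sigma$ for each even output of $\tau$, and of one $y_\sigma$ for each even input. A fixed vertex set with tile multiplicities $n$ can be given marked tiles with compatible multiplicities $n'$ in $n!/n'!$ ways. Therefore
$$w=\mathcal E\Bigg(\Big(\sum_{k\text{ admissible}}\varepsilon(k)\prod_\tau\frac{m_\tau^{k_\tau}}{k_\tau!}\Big)\cdot\exp\Big(\sum_{\tau\text{ not special}}m_\tau\Big)\Bigg).$$
This is the required form. ∎

**Proof of Lemma 3.** Let $\xi_1,\dots,\xi_d$ list the variables $x_\sigma,y_\sigma$. Let $\bar\xi_i$ be the partner of $\xi_i$, so $\bar x_\sigma=y_\sigma$ and $\bar y_\sigma=x_\sigma$. Define $\nabla_i=\partial_{\xi_i}-\bar\xi_i$. These operators commute with each other and with $z$, $s$, and $\partial_s$. Evaluating on monomials shows $\mathcal E\circ\nabla_i=0$. By the product rule, every $Y\in\mathbb Q[s,\xi][[z]]$ therefore satisfies
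$$\mathcal E(\xi^\gamma\,\nabla_iY)=-\mathcal E\big((\partial_{\xi_i}\xi^\gamma)\,Y\big).$$
Consequently,
$$\mathcal E(\xi^\gamma\nabla^\delta Y)=0\ \text{ unless }\delta\le\gamma,\qquad \mathcal E(\xi^\gamma\nabla^\gamma Y)=(-1)^{|\gamma|}\gamma!\,\mathcal E(Y).\tag{2}$$

Let $X=\sum_j\Psi_je^{\Phi_j}$. Consider the operators $z^{i_1}s^{i_2}\partial_s^{i_3}\nabla^\delta$ with $i_1+i_2+i_3+|\delta|\le N$. There are $\binom{N+d+3}{d+3}$ of them. Each maps $X$ to a sum $\sum_j\Psi'_je^{\Phi_j}$, where the $\Psi'_j$ are computable polynomials of degree $O(N)$ in $d+2$ variables. The tuples $(\Psi'_j)_j$ lie in a space of dimension $O(N^{d+2})$. So they are linearly dependent for large $N$. Trying $N=1,2,\dots$, we find a relation
$$\sum_\delta\nabla^\delta R_\delta X=0,$$
where the $R_\delta$ are operators in $z,s,\partial_s$ that are not all zero.

Choose $\gamma$ componentwise minimal with $R_\gamma\ne0$. Multiply the relation by $\xi^\gamma$ and apply $\mathcal E$. By (2), only the term $\delta=\gamma$ survives. As $\mathcal E$ commutes with $R_\gamma$, we obtain $R_\gamma w=0$. ∎

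**Proof of Theorem 3.** Take $R$ from Lemma 3 and write $w=\sum_n w_n(z)s^n$. We have $R\,s^n=\sum_e\chi_e(z,n)\,s^{n+e}$, where
$$\chi_e(z,n)=\sum_{i,\ j-k=e}r_{ijk}\,z^i\,n(n-1)\cdots(n-k+1).$$
Falling factorials are linearly independent, so some $\chi_e$ is a non-zero polynomial. Let $e^-$ and $e^+$ be the least and the greatest such $e$.

If $n=\min\mathcal N$, then the coefficient of $s^{n+e^-}$ in $Rw$ is $\chi_{e^-}(z,n)\,w_n(z)$. Since $w_n\ne0$, the polynomial $\chi_{e^-}(z,n)$ vanishes identically in $z$. In the same way, if $n=\max\mathcal N$ exists, then $\chi_{e^+}(z,n)$ vanishes identically. Only finitely many integers $n$ have one of these properties, and we can compute an upper bound $B$ for them.

Emptiness of $\mathcal N$ does not depend on which tiles are counted. To decide it, count all tiles except the root, and inspect the assemblies with at most $B+1$ vertices.

We can then also decide whether $\mathcal N$ has an element $\ge n$, for given $n$. Add a copy of each counted tile with one extra output of a new sort. Give the root $n$ extra inputs of that sort, with zero matrices, and test emptiness. Now let $B$ be the bound for the original counted tiles. The set $\mathcal N$ is infinite if and only if it has an element $\ge B+1$. If it is finite and non-empty, the tests for $n\le B$ find its maximum. ∎

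**Proof of Theorem 1(a).** By Proposition 1(ii), it suffices to treat $k=1$. The set of vectors defined by a Presburger formula is effectively a finite union of linear sets $c+\mathbb Nd_1+\dots+\mathbb Nd_r$ [21]. We handle each linear set separately.

Start from the annotated tiles. Give each node tile of type $\theta$ with value $\varphi$ an extra output of a new sort $[\theta,\varphi]$. Add a root with $c(\theta,m)$ inputs of sort $[\theta,m]$, for all $\theta$ and $m$. For each period $d_i$, add a tile with $d_i(\theta,m)$ inputs of sort $[\theta,m]$. The new tiles have no outputs and no dependencies.

The new ports can be wired, using one root and suitably many period tiles, exactly if the vector of node counts lies in the linear set. By Lemma 1 and (1), the rooted assemblies of non-zero weight thus represent exactly the heaps whose counts lie in the linear set. Theorem 3 decides satisfiability. Entailment follows because assertions are closed under Boolean operations.

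An update $(L,L')$ is a labeling over the gate-free domain $D^2$, with flow $(\mathit{flow}_L,\mathit{flow}_{L'})$. The counts for either component are sums of counts for the pair. So validity of a triple is unsatisfiability of $P\wedge\neg Q$ over $D^2$. For the impact, apply the construction to $P$ over $D^2$. Count the node tiles with type in $T$ whose value $\varphi$ has two different components, and take the largest of the suprema from Theorem 3. ∎

## C Proofs of Section 5

**Proof of Lemma 4.** (i) Fix $i$, and rank the members of $\mathit{Act}_i$ by the stage at which they enter. Each member is reached from the origin by a path of $i$-pointers inside $\mathit{Act}_i$ along which the rank increases. The origin and each cell have at most one outgoing $i$-pointer, so all these paths are prefixes of one path. A final cell has no outgoing pointer, so the path to it is the whole path. Thus this path lists $\mathit{Act}_i$ by increasing rank.

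The path spells a run of $\mathcal A_i$ from the initial state that ends with a $\dashv^V$-transition. Such a transition is the last one of some accepting run. So the path spells a word $w_i\in R_i$. In particular, $\mathit{Act}_i$ contains a cell with letter $\dashv^U$.

The same argument now applies to the track pointers. For each track, the maximal path from the origin lists exactly the cells of $\mathit{Act}_i$ on that track, by increasing rank. So it spells the projection of $w_i$. These two paths do not depend on $i$. Hence $w_1$ and $w_2$ have the same projections.

(ii) Take $w_1\in R_1$ and $w_2\in R_2$ with equal projections. The cells are the positions of the two projections. Track pointers lead to the next position, and $i$-pointers follow the order of $w_i$. The kinds come from accepting runs. Induction along $w_i$ shows that all cells are in $\mathit{Act}_i$. ∎

For the two reductions, fix a gate $p(x,y)=q(g(x)+h(y))$ on $a<b$. Consider a polynomial that applies the maps $m\mapsto c_j+f_j(m)$ for $j=1,\dots,r$ in this order. A *pipe* for it is a sequence of $r$ fresh types. The $j$-th type has inflow $c_j$ and, if $j<r$, a single field that targets the next type. Every field that targets the $j$-th type is labeled $f_j$.

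**Proof of Theorem 1(b).** *Construction.* The *gadget* of a kind has a pipe $G$ for $g$, pipes $H_1,H_2$ for $h$, a pipe $O$ for $q$, and two types $n_1,n_2$ with inflow $0$. They are connected by the fields
$$G\to n_1\to n_2\to O,\qquad H_1\to n_1,\qquad H_2\to n_2.$$
The fields into $n_1$ and $n_2$ are labeled $\mathit{id}$. The last type of $O$ is the *exit*. It has one field for each pointer of a cell of this kind. A track field targets the first types of the pipes $G$ of the kinds that a weave permits. An $i$-field likewise targets the pipes $H_i$. The origin is a type with inflow $b$ and the corresponding four fields.

The labeling $L_i$ is as described, except that it disables all pipes $H_{3-i}$. Their inflows are $0$, and so are the labels of all fields into, inside, and out of them. Under $L_i$, an isolated gadget computes $p(x,y)$ from the value $x$ of its track predecessor and the value $y$ of its $i$-predecessor. Let $\mathit{hi}_i(\theta)$ be the value at type $\theta$ when $x=y=b$, and let it be $b$ for the origin.

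The plain assertion $P_i$ says that every node of type $\theta$ has flow $\mathit{hi}_i(\theta)$. It also says that there is exactly one origin, exactly one exit with letter $\dashv^U$, and exactly one with letter $\dashv^V$.

We show that the instance is solvable if and only if some heap satisfies both $H\models_{L_1}P_1$ and $H\models_{L_2}P_2$. This is satisfiability of a plain assertion over $D^2$. It is also invalidity of the triple $\{P_1\}\,(L_1,L_2)\,\{\neg P_2\}$.

*From a solution to a heap.* Replace each cell of the weave from Lemma 4(ii) by its gadget. Then $\mathit{hi}_i$ solves the flow equation of $L_i$. By induction along $\mathit{Act}_i$, the least solution attains it.

*From a heap to a solution.* We first show that the heap consists of complete gadgets.

Every pipe node has an incoming pointer. To see this, choose $i$ such that its pipe is enabled. In an isolated gadget, lower an argument upstream of its type $\theta$ from $b$ to $a$. The exit value drops, so the value at $\theta$ drops. Hence $\mathit{hi}_i(\theta)$ is strictly above the inflow of $\theta$.

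Call the nodes with types in $G,n_1,n_2,O$ *spine nodes*. The *spine pointers* are the track pointers and the pointers along $G\to n_1\to n_2\to O$, including those inside these pipes. Under $L_2$, only spine pointers contribute to $n_1$, and $\mathit{hi}_2(n_1)=g(b)>g(a)\ge0$. Under $L_1$, only spine pointers contribute to $n_2$, and $\mathit{hi}_1(n_2)=g(b)+h(b)>0$. So every spine node receives a spine pointer.

Every spine node sends exactly one spine pointer, except for the two exits with end markers, and the origin sends two. So there are as many spine pointers as spine nodes, and each spine node receives exactly one. The spine nodes therefore split into complete copies of $G\to n_1\to n_2\to O$. In particular, there are as many $n_i$-nodes as exits.

Under $L_i$, an $n_i$-node receives $g(b)$ through its spine pointer and has flow $g(b)+h(b)$. These values differ, because $q(g(b))\le p(b,a)=a$. So the node also receives a pointer from $H_i$. Now count the $i$-pointers together with the pointers that leave $H_i$-nodes. There is one for the origin, one for each non-final exit, and one for each $H_i$-node. Their number thus equals the number of $H_i$-nodes plus the number of $n_i$-nodes. Each of these nodes receives at least one such pointer, hence exactly one.

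So the heap is a weave whose cells are replaced by gadgets, and each cell has exactly one predecessor in each family. Eliminate the inner nodes from the flow equation of $L_i$. What remains says that the value of a cell is $p$ applied to the values of its track predecessor and its $i$-predecessor. Assigning $b$ to the members of $\mathit{Act}_i$ and $a$ to all other cells solves these equations. The least solution is $b$ everywhere by $P_i$, so all cells lie in $\mathit{Act}_i$. Lemma 4(i) applies. ∎

**Proof of Theorem 1(c).** *Construction.* A *block* consists of pipes for $g$ and $h$, called its first and second *side*, which lead by $\mathit{id}$-fields to a type with inflow $0$. This type leads to a pipe for $q$, whose last type is the block's *exit*. Each kind has three blocks $B_0,B_1,B_2$, and there is one further block $B_*$. Their sides are targeted as follows.

| Block | First side | Second side |
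|---|---|---|
| $B_i$, $i=1,2$ | $i$-fields | $\mathit{supply}_i$ |
| $B_0$ | track fields | exits of $B_1$ and $B_2$ of the same kind |
| $B_*$ | exits of $B_0$ of final kinds | $\mathit{supply}_2$ |

As before, the origin has inflow $b$. The track fields and $i$-fields belong to the origin and to the exits of the blocks $B_0$, and they target the kinds that a weave permits. Every other type in the table has one field for the indicated purpose.

The type $\mathit{supply}_i$ has inflow $0$ and an additional $\mathit{id}$-field with target $\mathit{supply}_i$. The exit of $B_*$ has an $\mathit{id}$-field to a type $\mathit{obs}$ with inflow $a$. Finally, a type $\mathit{switch}$ has inflow $b$ and two fields, with targets $\mathit{supply}_1$ and $\mathit{supply}_2$. They are labeled $(\mathit{id},0)$ in $L_1$ and $(0,\mathit{id})$ in $L_2$.

The precondition says that there is exactly one origin, one switch, and one $B_0$-exit of a final kind, and that this exit has flow $b$. It is plain, and $(L_1,L_2)$ is a swing. Let $T=\{\mathit{obs}\}$. We show that the impact is non-zero if and only if the instance is solvable.

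*An upper bound on the flow.* Take any heap with one origin. From each node of a block, a unique path inside the block leads to an exit node. Say that $y$ *feeds* an exit node $x$ on a given side if $y$ has a pointer to the first type of that side, and the path from there leads to $x$. The heap determines a weave. Its cells are the $B_0$-exits, and its pointers are obtained by following fields through the blocks.

Let $\mathit{High}_i$ be the least set that contains the origin, the $\mathit{supply}_i$-nodes, and every exit node fed by members of $\mathit{High}_i$ on both sides. An exit of $B_{3-i}$ is never in $\mathit{High}_i$. By induction, every cell in $\mathit{High}_i$ therefore belongs to $\mathit{Act}_i$.

Define a valuation as follows. The origin and the $\mathit{switch}$-, $\mathit{obs}$-, and $\mathit{supply}_i$-nodes get $b$. The $\mathit{supply}_{3-i}$-nodes get $a$. For an exit node $x$, choose for each side the argument $b$ if a member of $\mathit{High}_i$ feeds $x$ on that side, and $a$ otherwise. Give $x$, and all nodes of the block that lead to $x$, the values that an isolated block computes from these two arguments.

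An exit node thus gets $b$ if it is in $\mathit{High}_i$, and $a$ otherwise. So each argument bounds the values of all nodes that feed that side. By idempotence, a sum of values below a common bound stays below that bound. Hence the valuation is a pre-fixed point for $L_i$. It follows that every exit node has flow at most $b$, and at most $a$ unless it is in $\mathit{High}_i$.

*Correctness.* No exit of $B_*$ is in $\mathit{High}_1$, so every $\mathit{obs}$-node has flow exactly $a$ under $L_1$.

Suppose the precondition holds and the flow of an $\mathit{obs}$-node changes. Then an exit of $B_*$ is in $\mathit{High}_2$, so the final cell is in $\mathit{Act}_2$. The final cell has flow $b$ under $L_1$, so it is also in $\mathit{Act}_1$. By Lemma 4(i), the instance is solvable.

Conversely, take the weave from Lemma 4(ii). Replace each cell by its three blocks, and add one copy each of $B_*$, $\mathit{obs}$, and $\mathit{switch}$. For $i=1,2$, let the switch point to a list of $\mathit{supply}_i$-nodes, one for each block that needs one, whose last node points to itself. By induction along $\mathit{Act}_i$, all cells have flow at least $b$ under $L_i$, hence exactly $b$. So the precondition holds, and the flow of the $\mathit{obs}$-node changes from $a$ to $b$. ∎

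## D Proofs of Section 6

**Proof of Theorem 4.** Take the tile systems for $P$ from the proof of Theorem 1(a). Add a copy of every node tile with type in $T$ that has one extra output of a new sort. Give the start tiles of $\rho$ an extra input of that sort, which operations and dependencies ignore. A well-founded rooted assembly has exactly one start vertex $r$ of type $\rho$. So it represents a model of $P$ together with one chosen node $x$ with type in $T$, and every such pair is represented.

For a discounted labeling, the equations of the network read $\mathit{val}=A\,\mathit{val}+e_r$, where $e_r$ is a unit vector. The matrix $A$ comes from a weighting with one lane: the second input of an adder carries the factor of its field, the other inputs from the table carry $1$, and all remaining inputs carry $0$. Eliminating the start and adder vertices leaves a non-negative matrix whose column sums are less than $1$. Hence $d=\det(I-A)\neq0$, and the flow at $x$ is $e_x^{\mathsf T}(I-A)^{-1}e_r$.

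Changing the weight of the new input to $1$ replaces $A$ by $A+e_re_x^{\mathsf T}$. By the matrix determinant lemma, the resulting determinant is $d_+=d\cdot(1-\mathit{flow}(x))$. Define $d'$ and $d'_+$ in the same way for the second labeling. Then
$$d_+d'-d\,d'_+=d\,d'\cdot\big(\mathit{flow}'(x)-\mathit{flow}(x)\big).$$
The left-hand side, multiplied by the weight (1), is a determinantal weight. It is non-zero exactly on the rooted assemblies that represent a model of $P$ with a chosen node whose two flows differ. Theorem 3 decides whether one exists. ∎

**Proof of Proposition 2.** Take the origin and the kinds as types, and the pointers of a weave as fields. Require exactly one origin and exactly one final cell. In all five flows, the origin has inflow $1$ and the cells have inflow $0$. Each of the first three flows labels one pointer family with $\mathit{id}$ and the others with $0$, and it must be $1$ everywhere. For $i=1,2$, a further flow labels the track pointers and the $i$-pointers with $\mathit{id}$ and the others with $0$, and it must be finite everywhere.

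In a model, every cell is reachable from the origin within each family. By finiteness, the track pointers and the $i$-pointers together form no cycle. Induction along a topological order puts all cells into $\mathit{Act}_i$, so the instance is solvable by Lemma 4(i). Conversely, the weave constructed for Lemma 4(ii) is a model. ∎
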